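\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\title{Time-Inconsistent MDPs with Unbounded Rewards:\\ Equilibrium Existence by Backward Induction}
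\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Wang proved two existence theorems for infinite-horizon time-inconsistent Markov decision processes with countably many states and unbounded rewards. The first gives entropy-regularized equilibria, with a growth bound uniform in the entropy weight $\lambda\in(0,1]$. The second gives a relaxed equilibrium of the unregularized problem. We derive both, under the original assumptions, from one elementary fact: if each self chooses from a compact menu on which the entropy term is continuous and of controlled size, then backward induction produces a decreasing sequence of nonempty compact sets whose intersection consists of equilibria relative to the menus. Menus of log-Lipschitz densities give the first theorem. Menus of Dirac masses give the second, and show that its equilibrium can be taken pure and that its cone condition can be dropped. Neither proof uses a fixed-point theorem or a vanishing-entropy limit.
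\end{abstract}

\section{Introduction}\label{sec:intro}

When rewards depend on the time and state from which they are evaluated, an agent may wish to abandon tomorrow the plan she likes best today. Since Strotz \cite{Strotz}, the usual response has been to treat her successive selves as players in a game, and to look for a policy that none of them can improve by changing only her own move.

For Markov decision processes (MDPs), one route to such equilibria goes through fixed-point theorems. Bayraktar, Huang, Wang and Zhou \cite{BHWZ} consider finitely many states. They add an entropy term to the reward, apply Brouwer's theorem, and then send the entropy weight to zero. Cao and Wang \cite{CW} carry this program to a countable state space, with unbounded rewards and time-dependent data and policies. Their two main results are the existence of regularized equilibria with a uniform growth bound \cite[Theorem 3.1]{CW}, and the existence of a relaxed equilibrium of the original problem \cite[Theorem 4.1]{CW}. The first is obtained from the Schauder--Tychonoff theorem in a product of weighted Banach spaces. The second is deduced from the first through the concentration of Gibbs measures.

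An older route combines backward induction with compactness. For games it goes back at least to Fudenberg and Levine \cite{FL} and Harris \cite{Harris}. The closest precedent for our argument is due to Lattimore and Hutter \cite[Theorem 18]{LH}, who obtain pure equilibria under general discounting as limits of finite-horizon equilibria. They assume finitely many actions and observations and bounded rewards. Pure equilibria are also obtained in \cite{JN} for countable-state models with quasi-hyperbolic discounting, in \cite{Gan} for finite models with time-varying discount factors, and in \cite{BH} for finite horizons.

This paper proves both theorems of \cite{CW} by the second route. The obstacle is the entropy, which is neither bounded nor continuous on the space of probability measures. We avoid it by confining each self in advance to a compact \emph{menu} of randomized actions. Proposition \ref{prop:menu} gives an equilibrium relative to the menus, and it remains to choose menus that contain an unrestricted best response.

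For the regularized problem (Theorem \ref{thm:regular}), the menu consists of the densities whose logarithm obeys a prescribed Lipschitz bound. For the original problem (Theorem \ref{thm:origin}), it consists of the Dirac masses. The second theorem is thus independent of the first, and its equilibrium is pure.

Compared with \cite{CW}, the proof dispenses with the Schauder--Tychonoff theorem, the compactness of a set of value functions (Lemma 2.1 there), and the vanishing-entropy analysis (Lemmas 4.1 and 4.2 there). The five-step continuity proof for the value operator (Lemma 3.4 there) gives way to a tail bound for a single transition. The tools that remain are uniform convergence of series, Jensen's inequality, the Arzel\`a--Ascoli theorem, and compactness of a countable product of compact metric spaces.

Besides the scheme of \cite{FL,LH}, we borrow two estimates, and prove both in full. The tail bound through a second weight is from \cite{CW}. The logarithmic bound on a Gibbs density, and its use to close a growth estimate, come from \cite{HWZ,BHWZ} and, in weighted form, from \cite{CW}. Our contribution is the use of menus, which brings both problems within reach of backward induction. The policy iteration results of \cite[Section 5]{CW} concern a separate question, under additional hypotheses, and are not treated here.

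Section \ref{sec:model} sets up the model and proves the proposition on menus. Section \ref{sec:entropy} treats the regularized problem. Section \ref{sec:origin} treats the original problem and, as a by-product, recovers the vanishing-entropy limit.

\section{Model and preliminaries}\label{sec:model}

The model and the assumptions are those of \cite{CW}. Time runs over $\N_0=\{0,1,\dots\}$, the state space is $\Sc=\{1,2,\dots\}$, and the action set $A\subset\R^\ell$ is compact with $\Leb(A)>0$. Action $a$, taken at time $t$ in state $i$, leads to state $j$ with probability $p(t,i,j,a)$. For $s\geq t$, the self at $(t,i)$ assigns the reward $f(s,j,a;t,i)$ to taking action $a$ at $(s,j)$.

Write $\Pc(A)$ for the probability measures on $A$. A superscript $\varpi\in\Pc(A)$ on $f$ or $p$ means that the action is integrated against $\varpi$. A \emph{policy} is a map $\pi:\N_0\times\Sc\to\Pc(A)$, and $\Pi$ is the set of policies. Under $\pi$, the state $X^\pi$ is a Markov chain with transition probabilities $p^{\pi(t,i)}(t,i,j)$. A policy is \emph{pure} if all its values are Dirac masses.

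We identify an absolutely continuous $\varpi$ with its density and put $\Hc(\varpi):=-\int_A\varpi\ln\varpi\,da$. For all other $\varpi$ we put $\Hc(\varpi):=-\infty$. Let $\Pi_r$ be the set of policies whose values all have finite entropy. Fix a summable nonincreasing $\widetilde\delta:\N_0\to[0,1]$ with $\widetilde\delta(0)=1$. For $\lambda\geq0$, the running reward, the pay-off and the auxiliary value are
\begin{align*}
g^\pi_s(j;t,i)&:=f^{\pi(s,j)}(s,j;t,i)+\lambda\widetilde\delta(s-t)\Hc(\pi(s,j)),\\
J^\pi_\lambda(t,i)&:=\E\Big[\sum_{s\geq t}g^\pi_s(X^\pi_s;t,i)\,\Big|\,X^\pi_t=i\Big],\\
V^\pi_\lambda(j;t,i)&:=\E\Big[\sum_{s>t}g^\pi_s(X^\pi_s;t,i)\,\Big|\,X^\pi_{t+1}=j\Big].
\end{align*}
The original problem is the case $\lambda=0$. There $\lambda\Hc$ is read as $0$, and we write $J^\pi$ and $V^\pi$. Given $(t,i)$, let $\varpi\otimes_1\pi$ be the policy $\pi$ with its entry at $(t,i)$ replaced by $\varpi$.

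\begin{Definition}\label{def:equilibrium}
Consider the condition
\begin{equation}\label{eq:equilibrium}
J_\lambda^{\varpi\otimes_1\pi}(t,i)\leq J^\pi_\lambda(t,i)\qquad\forall (t,i)\in\N_0\times\Sc,\ \varpi\in\Pc(A).
\end{equation}
A \emph{regularized equilibrium} is a policy $\pi\in\Pi_r$ satisfying it for a given $\lambda>0$. A \emph{relaxed equilibrium} is a policy $\pi\in\Pi$ satisfying it for $\lambda=0$.
\end{Definition}

\subsection{Weights and assumptions}

Fix weights $w,W:\Sc\to[1,\infty)$, both tending to infinity, such that
\begin{equation}\label{eq:weights}
\lim_{i\to\infty}\frac{w(i)}{W(i)}=0,\qquad C_W:=\sup_{i}\frac{\ln W(i)}{w(i)}<\infty,
\end{equation}
and let $C_w:=\sup_i w(i)/W(i)$. The inequalities below are required for all values of their arguments.

\begin{Assumption}[Growth]\label{as:growth}
For some $C_f>0$ and some summable $\delta:\N_0\to[0,\infty)$,
\[
|f(s,j,a;t,i)|\leq C_f\,\delta(s-t)\,[w(i)+w(j)].
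\]
\end{Assumption}

\begin{Assumption}[Drift]\label{as:drift}
For some $\gamma_w,\gamma_W\in(0,1)$ and $b_w,b_W>0$,
\[
\sum_jp(t,i,j,a)w(j)\leq\gamma_ww(i)+b_w,\qquad \sum_jp(t,i,j,a)W(j)\leq\gamma_WW(i)+b_W.
\]
\end{Assumption}

\begin{Assumption}[Lipschitz dependence on the action]\label{as:lip}
For some $L_f,L_p>0$,
\begin{align*}
|f(s,j,a;t,i)-f(s,j,a';t,i)|&\leq L_fw(i)|a-a'|,\\
\sum_j|p(t,i,j,a)-p(t,i,j,a')|W(j)&\leq L_pW(i)|a-a'|.
\end{align*}
\end{Assumption}

\begin{Assumption}[Cone condition]\label{as:cone}
There is $\vartheta>0$ such that each $a\in A$ is the vertex of a circular cone of fixed positive aperture (a half-line if $\ell=1$) whose part within distance $\vartheta$ of $a$ lies in $A$.
\end{Assumption}

Iterating the first drift inequality gives, for every policy and all $s\geq t$,
\begin{equation}\label{eq:moment}
\E[w(X^\pi_s)\mid X^\pi_t=j]\leq\kappa\,w(j),\qquad\kappa:=1+\frac{b_w}{1-\gamma_w}.
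\end{equation}
By scaling the cone, Assumption \ref{as:cone} gives a constant $c_A\in(0,1]$ such that
\begin{equation}\label{eq:volume}
\Leb\{a'\in A:|a'-a|\leq r\}\geq c_Ar^\ell\qquad\forall a\in A,\ r\in(0,1].
\end{equation}

Let $\Xc$ be the space of functions $v(j;t,i)$ for which $\sup_j|v(j;t,i)|/W(j)$ is finite for each $(t,i)$, with the topology given by these seminorms. For $M>0$, let
\[
\Kc(M):=\{v:\ |v(j;t,i)|\leq M[w(i)+w(j)]\ \text{ for all }j,t,i\}\subset\Xc.
\]
For $v\in\Xc$, the Hamiltonian
\[
H^v_{t,i}(a):=f(t,i,a;t,i)+\sum_jp(t,i,j,a)\,v(j;t,i)
\]
is finite and continuous in $a$, by Assumptions \ref{as:drift} and \ref{as:lip}. For every policy $\pi$ used below, Proposition \ref{prop:menu}(i) shows that the series defining $V^\pi_\lambda$ converges absolutely and that $V^\pi_\lambda\in\Xc$. Conditioning on the first transition then gives
\begin{equation}\label{eq:onestep}
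J_\lambda^{\varpi\otimes_1\pi}(t,i)=\int_AH^v_{t,i}\,d\varpi+\lambda\Hc(\varpi),\qquad\text{where }v=V^\pi_\lambda.
\end{equation}

\subsection{Backward induction over compact menus}

Fix $\lambda,K\geq0$. A \emph{menu} at state $i$, with bound $K$, is a nonempty set $D_i\subset\Pc(A)$ with a metric such that:
\begin{itemize}
\item $D_i$ is compact;
\item $\lambda\Hc$ and the maps $\varpi\mapsto\int_A\phi\,d\varpi$, $\phi\in C(A)$, are continuous on $D_i$;
\item $|\lambda\Hc|\leq Kw(i)$ on $D_i$.
\end{itemize}
Given a menu at each state, the set $\Pi_D:=\prod_{(t,i)}D_i$ of policies that choose from the menus is compact and metrizable in the product topology. Put
\[
d(m):=C_f\delta(m)+\widetilde\delta(m),\qquad C_1:=\kappa\sum_{m\geq0}d(m).
\]

\begin{Proposition}\label{prop:menu}
Let Assumptions \ref{as:growth}--\ref{as:lip} hold, and let $(D_i)_{i\in\Sc}$ be menus with bound $K$.
\begin{itemize}
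\item[(i)] For $\pi\in\Pi_D$, the series defining $V^\pi_\lambda$ converges absolutely in $L^1$, and $V^\pi_\lambda\in\Kc(C_1(1+K))$.
\item[(ii)] For all $j,t,i$, both $V^\pi_\lambda(j;t,i)$ and $J^\pi_\lambda(t,i)$ are continuous in $\pi\in\Pi_D$.
\item[(iii)] There is $\pi\in\Pi_D$ such that, for every $(t,i)$,
\begin{equation}\label{eq:best}
J_\lambda^{\varpi\otimes_1\pi}(t,i)\leq J^\pi_\lambda(t,i)\qquad\forall\varpi\in D_i.
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
\textbf{Part (i).} Fix $(t,i)$ and write $g^\pi_s(j)$ for $g^\pi_s(j;t,i)$. Then $|g^\pi_s(j)|\leq(1+K)d(s-t)[w(i)+w(j)]$, so \eqref{eq:moment} gives, for $s>t$,
\begin{equation}\label{eq:term}
\E\big[\,|g^\pi_s(X^\pi_s)|\ \big|\ X^\pi_{t+1}=j\big]\leq\kappa(1+K)\,d(s-t)\,[w(i)+w(j)].
\end{equation}
Summing over $s$ proves (i).

\medskip\noindent
\textbf{Part (ii).} Call a family of functions $y^\pi:\Sc\to\R$, $\pi\in\Pi_D$, \emph{tame} if each $y^\pi(j)$ is continuous in $\pi$ and $|y^\pi|\leq cw$ for a constant $c$ independent of $\pi$. Each $g^\pi_s$ is tame, because $f$ is continuous in the action. If $y^\pi$ is tame, then so is
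\[
(P^\pi_sy^\pi)(j):=\sum_kp^{\pi(s,j)}(s,j,k)\,y^\pi(k).
\]
Indeed, this sum is at most $c\kappa w(j)$ in absolute value. Its terms are continuous in $\pi$, because $p$ is continuous in the action. It converges uniformly in $\pi$, because
\[
\sum_{k>R}p^{\pi(s,j)}(s,j,k)\,|y^\pi(k)|\leq c\,[\gamma_WW(j)+b_W]\,\sup_{k>R}\frac{w(k)}{W(k)}\longrightarrow0\quad\text{as }R\to\infty.
\]
Hence every term of the series
\[
V^\pi_\lambda(\cdot\,;t,i)=g^\pi_{t+1}+P^\pi_{t+1}g^\pi_{t+2}+P^\pi_{t+1}P^\pi_{t+2}g^\pi_{t+3}+\cdots
\]
is tame. By \eqref{eq:term}, the series converges at each $j$ uniformly in $\pi$, and its sum is tame. So $J^\pi_\lambda(t,i)=g^\pi_t(i)+\big(P^\pi_tV^\pi_\lambda(\cdot\,;t,i)\big)(i)$ is continuous as well.

\medskip\noindent
\textbf{Part (iii).} Let $F_T$ be the set of $\pi\in\Pi_D$ that satisfy \eqref{eq:best} for all $t\leq T$ and all $i$. These sets decrease in $T$, and they are closed by (ii).

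To see that $F_T$ is nonempty, start from any $\pi\in\Pi_D$. For $t=T,T-1,\dots,0$ in turn, replace every entry $\pi(t,i)$ by a maximizer of $\varpi\mapsto J_\lambda^{\varpi\otimes_1\pi}(t,i)$ over $D_i$. A maximizer exists by (ii) and compactness. The function being maximized involves only the entries of $\pi$ at times after $t$, so replacements at times $\leq t$ do not change it. The final policy therefore lies in $F_T$.

Since $\Pi_D$ is compact, $\bigcap_TF_T$ is nonempty.
\end{proof}

\section{Existence of regularized equilibria}\label{sec:entropy}

Let $\lambda>0$. For $h\in C(A)$, put $Z:=\int_Ae^{h/\lambda}da$ and $q:=e^{h/\lambda}/Z$. Every $\varpi$ of finite entropy satisfies
\begin{equation}\label{eq:gibbs}
\int_Ah\,d\varpi+\lambda\Hc(\varpi)=\lambda\ln Z-\lambda\int_A\varpi\ln\frac{\varpi}{q}\,da.
\end{equation}
By Jensen's inequality, the last integral is nonnegative and vanishes only for $\varpi=q$. Thus the \emph{Gibbs density} $q$ is the unique maximizer of the left-hand side over $\Pc(A)$. Taking $h=0$ shows that $\Hc\leq\ln\Leb(A)$.

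For $v\in\Xc$, let $\Gamma_\lambda(v)\in\Pi_r$ be the policy whose entry at $(t,i)$ is the Gibbs density of $H^v_{t,i}$. The value operator of \cite{CW} is $\Psi_\lambda(v):=V_\lambda^{\Gamma_\lambda(v)}$. The following is \cite[Theorem 3.1]{CW}.

\begin{Theorem}\label{thm:regular}
Let Assumptions \ref{as:growth}--\ref{as:cone} hold.
\begin{itemize}
\item[(i)] For each $\lambda>0$ there is a regularized equilibrium $\pi$ whose auxiliary value $V^\pi_\lambda$ lies in $\Xc$ and is a fixed point of $\Psi_\lambda$.
\item[(ii)] There is a single constant $M^*<\infty$ such that, for all $\lambda\in(0,1]$, this equilibrium can be chosen with $V^\pi_\lambda\in\Kc(M^*)$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:regular}}

Fix $\lambda,M>0$. If $v\in\Kc(M)$, then $|v(j;t,i)|\leq2Mw(i)w(j)\leq2MC_w^2W(i)W(j)$. By Assumption \ref{as:lip}, $H^v_{t,i}$ is therefore Lipschitz with constant
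\[
L_i:=C_H(1+M)W(i)^2\geq1,\qquad\text{where }C_H:=1+L_fC_w+2L_pC_w^2.
\]
Let $D_i$ be the set of continuous probability densities $q$ on $A$ such that
\begin{equation}\label{eq:loglip}
q(a')\geq e^{-L_i|a-a'|/\lambda}\,q(a)\qquad\forall a,a'\in A,
\end{equation}
with the uniform metric. By \eqref{eq:volume}, distinct elements of $D_i$ define distinct measures. The Gibbs density of an $L_i$-Lipschitz function satisfies \eqref{eq:loglip}, so
\begin{equation}\label{eq:contains}
v\in\Kc(M)\quad\Longrightarrow\quad\Gamma_\lambda(v)\in\Pi_D.
\end{equation}

\begin{Lemma}\label{lm:menu}
There is a constant $C_2$, independent of $\lambda$, $M$ and $i$, such that the sets $D_i$ are menus with bound
\[
K(\lambda,M):=C_2\,\lambda\,[1+|\ln\lambda|+\ln(1+M)].
\]
Moreover, $\lambda\ln q\leq K(\lambda,M)w(i)$ on $A$ for every $q\in D_i$.
\end{Lemma}

\begin{proof}
Let $q\in D_i$, $a\in A$ and $r:=\min\{1,\lambda/L_i\}$. Integrating \eqref{eq:loglip} over $|a'-a|\leq r$ and using \eqref{eq:volume} gives $1\geq e^{-1}q(a)c_Ar^\ell$. Hence, by \eqref{eq:weights},
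\[
\ln q(a)\leq\ln(e/c_A)+\ell\,\big[\,|\ln\lambda|+\ln C_H+\ln(1+M)+2C_Ww(i)\big].
\]
Since $-\sup_A\ln q\leq\Hc(q)\leq\ln\Leb(A)$ and $w\geq1$, both asserted bounds follow.

The set $D_i$ contains the uniform density, is closed in $C(A)$, and has just been shown to be bounded. It is equicontinuous, because \eqref{eq:loglip} gives $q(a)-q(a')\leq q(a)L_i|a-a'|/\lambda$. So it is compact, by the Arzel\`a--Ascoli theorem. Finally, $\int_A\phi q\,da$ and $\Hc(q)$ are continuous under uniform convergence, the latter because $x\ln x$ is uniformly continuous on bounded subsets of $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Since $K(\lambda,M)$ grows only logarithmically in $M$, we can choose $M$ with
\[
C_1\big(1+K(\lambda,M)\big)\leq M.
\]
For $\lambda\in(0,1]$ we have $K(\lambda,M)\leq C_2[2+\ln(1+M)]$, so one value $M=M^*$ serves for all such $\lambda$.

Take $\pi\in\Pi_D$ from Proposition \ref{prop:menu}(iii) and put $v:=V^\pi_\lambda$. Then $v\in\Kc(M)$ by Proposition \ref{prop:menu}(i). By \eqref{eq:onestep} and \eqref{eq:gibbs}, the unique maximizer of $\varpi\mapsto J_\lambda^{\varpi\otimes_1\pi}(t,i)$ over all of $\Pc(A)$ is $\Gamma_\lambda(v)(t,i)$, and by \eqref{eq:contains} it lies in $D_i$. As $\pi(t,i)$ is a maximizer over $D_i$, the two coincide. Thus $\pi=\Gamma_\lambda(v)\in\Pi_r$ satisfies \eqref{eq:equilibrium}, and $\Psi_\lambda(v)=V^\pi_\lambda=v$.
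\end{proof}

\section{Existence of pure equilibria of the original problem}\label{sec:origin}

For $\lambda=0$, the value operator of \cite{CW} is set-valued:
\[
\Psi(v):=\Big\{V^\pi:\ \pi\in\Pi,\ \ \supp\pi(t,i)\subset\argmax_{a\in A}H^v_{t,i}(a)\ \text{ for all }(t,i)\Big\},\qquad v\in\Xc.
\]
The next theorem contains \cite[Theorem 4.1]{CW}, which also requires Assumption \ref{as:cone} and does not assert purity.

\begin{Theorem}\label{thm:origin}
Let Assumptions \ref{as:growth}--\ref{as:lip} hold. Then the original problem has a relaxed equilibrium $\pi$ that is pure. Its auxiliary value lies in $\Kc(C_1)$ and satisfies $V^\pi\in\Psi(V^\pi)$.
\end{Theorem}

\begin{Remark}
This is consistent with the possible nonexistence of pure equilibria discussed in \cite{BHWZ}, where policies are functions of the state alone. Here, as in \cite{CW}, policies may depend on time. The equilibria we construct may do so even when the data are time-homogeneous.
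\end{Remark}

Although existence no longer depends on it, the approximation result of \cite[Lemmas 4.1 and 4.2]{CW} follows from the same estimates.

\begin{Corollary}\label{cor:limit}
Let Assumptions \ref{as:growth}--\ref{as:cone} hold, let $M>0$, and let $\lambda_n\to0+$. Suppose that $v^n\in\Kc(M)$ is a fixed point of $\Psi_{\lambda_n}$, and put $\pi^n:=\Gamma_{\lambda_n}(v^n)$. Then a subsequence of $(\pi^n)$ converges weakly at every $(t,i)$. The limit $\pi^*$ of any such subsequence is a relaxed equilibrium, and $v^n\to V^{\pi^*}$ in $\Xc$ along it.
\end{Corollary}

\subsection{Proofs of Theorem \ref{thm:origin} and Corollary \ref{cor:limit}}

\begin{proof}[Proof of Theorem \ref{thm:origin}]
Apply Proposition \ref{prop:menu} with $\lambda=K=0$, taking for every $D_i$ the set of Dirac masses with the metric of $A$. We obtain a pure policy $\pi$ satisfying \eqref{eq:best}, with $v:=V^\pi\in\Kc(C_1)$. By \eqref{eq:onestep}, condition \eqref{eq:best} says that the action chosen at $(t,i)$ maximizes $H^v_{t,i}$ over $A$. Hence $v\in\Psi(v)$, and for every $\varpi\in\Pc(A)$,
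\[
J^{\varpi\otimes_1\pi}(t,i)=\int_AH^v_{t,i}\,d\varpi\leq\max_AH^v_{t,i}=J^\pi(t,i).\qedhere
\]
\end{proof}

\begin{Remark}
Assumption \ref{as:lip} entered this proof only through the continuity of $f$ and $p$ in the action. A pure equilibrium therefore exists for any nonempty compact metric action space, provided this continuity and Assumptions \ref{as:growth} and \ref{as:drift} hold.
\end{Remark}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Put $K_n:=K(\lambda_n,M)$, so that $K_n\to0$. Fix $(t,i)$, and write $h:=H^{v^n}_{t,i}$ and $q:=\pi^n(t,i)$. Since $h-\lambda_n\ln q$ is constant, \eqref{eq:contains} and Lemma \ref{lm:menu} give
\[
h(a)-\int_Ahq\,da'=\lambda_n\ln q(a)+\lambda_n\Hc(q)\leq2K_nw(i)\qquad\forall a\in A.
\]
The functions $v^n=V^{\pi^n}_{\lambda_n}$ and $V^{\pi^n}$ differ only by the entropy terms. By Lemma \ref{lm:menu} and \eqref{eq:moment},
\begin{equation}\label{eq:bias}
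|v^n(j;t,i)-V^{\pi^n}(j;t,i)|\leq C_1K_nw(j).
\end{equation}
Replacing $v^n$ by $V^{\pi^n}$ thus changes $h$ by at most $\kappa C_1K_nw(i)$, and \eqref{eq:onestep} with $\lambda=0$ yields
\begin{equation}\label{eq:regret}
J^{\varpi\otimes_1\pi^n}(t,i)-J^{\pi^n}(t,i)\leq2(1+\kappa C_1)K_nw(i)\qquad\forall\varpi\in\Pc(A).
\end{equation}

For $\lambda=K=0$, the whole of $\Pc(A)$, with a metric for weak convergence, is a menu. So $\Pi$ is compact and metrizable, which gives the subsequence. By Proposition \ref{prop:menu}(ii), we may pass to the limit along it in \eqref{eq:regret} and \eqref{eq:bias}. This shows that $\pi^*$ is a relaxed equilibrium and that $v^n\to V^{\pi^*}$ pointwise. The convergence holds in $\Xc$ because
\[
\frac{|v^n(j;t,i)-V^{\pi^*}(j;t,i)|}{W(j)}\leq2M\,\frac{w(i)+w(j)}{W(j)},
\]
and the right-hand side is independent of $n$ and tends to $0$ as $j\to\infty$.
\end{proof}

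\end{document}
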